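\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\Adm}{\widehat{\mathcal{U}}}

\title{\LARGE \bf A short proof of practical stability for Koopman MPC with terminal conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Worthmann, Str\"asser, Schaller, Berberich, and Allg\"ower that model predictive control with terminal conditions and a bilinear Koopman surrogate is recursively feasible and practically asymptotically stable from every feasible initial state. Our Lyapunov function is the cost incurred by the plant, minimized over the inputs that are admissible for the surrogate. One inclusion between balls and one scalar recursion then give an explicit exponential estimate. The argument needs a small one-step error and a tightening constant that bounds the linear part of the surrogate. We verify the latter condition in the setting of the original theorem (invariant dictionary, least-squares surrogate, fixed sampling period), and show by an example that it cannot be dropped for arbitrary surrogates.
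\end{abstract}

\section{Introduction}

With an exact model, the stability proof for model predictive control (MPC) with terminal conditions takes a few lines. One deletes the first entry of the optimal input sequence and appends the terminal controller. The new sequence is admissible at the successor state, and its cost is smaller by at least one stage cost~\cite{chen,rawlings}.

In data-driven MPC, predictions come from a surrogate, obtained for instance by extended dynamic mode decomposition (EDMD;~\cite{williams}) in the Koopman framework. The variant SafEDMD~\cite{safedmd} yields bilinear surrogates with error bounds. Practical stability of EDMD-based MPC without terminal conditions was established in~\cite{bold}. For MPC with terminal conditions and tightened constraints, Worthmann et al.~\cite[Thm.~4.2]{source} obtained recursive feasibility and practical asymptotic stability. Their theorem is the subject of this note.

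The closest later proof is due to Schimperna et al.~\cite{schimperna}. It gives asymptotic stability under proportional error bounds for a scheme whose terminal conditions are designed for the surrogate. Related results cover parametric mismatch~\cite{kuntz}, linear lifted models~\cite{shang}, and tubes built from contraction metrics~\cite{higuchi}. Both~\cite{source} and~\cite{schimperna} use the optimal value of the \emph{surrogate} problem as Lyapunov function. Since the prediction changes with every measurement, they compare two predicted trajectories term by term. Both also treat the terminal constraint by a minimal-decrease argument with a case distinction.

We instead evaluate the cost and the terminal controller along the trajectory of the \emph{plant}. This trajectory does not change with a new measurement, so the nominal cost inequality holds without an error term. The model error enters the Lyapunov estimate once: the computed input is only nearly optimal for the plant. The term-by-term comparison and the minimal-decrease argument disappear. Unlike~\cite{source}, we also need no continuity of the terminal controller, no auxiliary sets depending on the target radius, no separate multi-step error bound, and no external Lyapunov theorem.

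The individual tools are known. The nesting of tightened constraints goes back to Limon et al.~\cite{limon}, and extending a local bound on a value function by compactness is standard~\cite[Ch.~2]{rawlings}. That uniformly close costs share their near-minimizers is folklore; a comparison of this kind is used for surrogate warm starts in~\cite{beja}. Stability under nearly optimal inputs is studied in~\cite{lazar}, and our final recursion is the one in~\cite[Thm.~1]{wang}, where the model is exact. Our contribution is the choice of Lyapunov function that reduces the theorem to these steps.

Section~\ref{sec:koopman} introduces the surrogate and Section~\ref{sec:mpc} the controller. Section~\ref{sec:analysis} proves the result under a condition on the tightening constant and then verifies that condition in the setting of~\cite{source}. An example follows in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} concludes.

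\noindent\textbf{Notation}: We write $[a:b]$ for the integers from $a$ to $b$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Further, $\|x\|_Q^2=x^\top Qx$, and $\mathcal{B}_r(x)$ is the closed ball with center $x$ and radius $r$. A function $\beta(t,k)$ belongs to $\mathcal{KL}$ if it is continuous, strictly increasing, and unbounded in $t\ge0$, vanishes at $t=0$, and decreases strictly to zero in $k\in\mathbb{N}_0$ for each $t>0$.

\section{The plant and its Koopman surrogate}
\label{sec:koopman}

The plant is $\dot x=g_0(x)+\sum_{i=1}^m g_i(x)u_i$ with $\mathcal{C}^1$ vector fields and $g_0(0)=0$. Sampling with zero-order hold and a fixed period $\Delta t>0$ gives
\begin{equation}\label{eq:plant}
  x^+=f(x,u),\qquad f(0,0)=0.
\end{equation}
The constraint sets $\X\subset\R^n$ and $\U\subset\R^m$ are compact, and $\X$ is a convex neighborhood of the origin. For an input sequence $\uu=(u_0,u_1,\dots)$, let $x_\uu(\kappa;x)$ be the solution of~\eqref{eq:plant} that starts at $x$.

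The dictionary consists of $\mathcal{C}^2$ observables on $\R^n$, linearly independent on $\X$ and arranged as
\[
  \Phi=(1,\widehat\Phi),\qquad
  \widehat\Phi(x)=(x,\psi_{n+1}(x),\dots,\psi_M(x)),
\]
with $\widehat\Phi(0)=0$. Thus $\widehat\Phi$ is Lipschitz on $\X$, and $x=\Pi\Phi(x)$ for a coordinate projection $\Pi$. The Koopman operator maps $\Phi$ to $\Phi(f(\cdot,u))$. A \emph{surrogate} for it is a family of matrices
\begin{equation}\label{eq:surrogate}
  K_u=\begin{bmatrix}1&0\\ b_u&A_u\end{bmatrix},
  \qquad A_u\in\R^{M\times M},
\end{equation}
that is affine in $u$ and has $b_0=0$.

The \emph{SafEDMD surrogate} is determined by its values at $u=0$ and at the unit vectors $e_1,\dots,e_m$. For each of these inputs, $K_u$ minimizes
\[
  \textstyle\sum_j\|\Phi(f(x_{u,j},u))-K_u\Phi(x_{u,j})\|^2
\]
among matrices of the above form, where the $x_{u,j}\in\X$ are the data points. As the definition in~\cite{source} presupposes, we take the data to determine these minimizers uniquely.

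The accuracy of a surrogate is measured by its residual $\xi(x,u):=\Phi(f(x,u))-K_u\Phi(x)$ through the condition
\begin{equation}\label{eq:error}
  \|\xi(x,u)\|\le\varepsilon\qquad\forall\,x\in\X,\ u\in\U.
\end{equation}
The stability notion of~\cite{source} is conditional on~\eqref{eq:error}, so everything below is deterministic. If~\eqref{eq:error} holds with a certain probability, our conclusions apply on that event.

\section{MPC with terminal conditions and tightened constraints}
\label{sec:mpc}

We recall the controller of~\cite{source}. Fix a horizon $N\ge1$, symmetric positive definite matrices $P,Q,R$, and $c>0$. Set
\begin{gather*}
  \ell(x,u):=\|x\|_Q^2+\|u\|_R^2,\qquad
  V_f(x):=\|\widehat\Phi(x)\|_{P^{-1}}^2,\\
  \X_f:=\{x\in\R^n\mid V_f(x)\le c\},
\end{gather*}
where $\X_f\subseteq\X$ is required. The surrogate predicts
\[
  \bar x_\uu(\kappa;x):=\Pi K_{u_{\kappa-1}}\cdots K_{u_0}\Phi(x).
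\]
Given a \emph{tightening constant} $L>0$, we surround each prediction by the ball
\[
  T_\kappa(x,\uu):=\mathcal{B}_{\bar c(\kappa)\varepsilon}\big(\bar x_\uu(\kappa;x)\big),
  \qquad \bar c(\kappa):=\sum_{i=0}^{\kappa-1}L^i.
\]
In particular, $T_0(x,\uu)=\{x\}$. The value of $L$ used in~\cite{source} is treated in Subsection~\ref{sec:constant}.

\begin{definition}[EDMD admissibility]
Let $j\in[0:N]$. The set $\Adm_j(x)$ consists of all $\uu\in\U^j$ with $T_\kappa(x,\uu)\subseteq\X$ for $\kappa\in[0:j]$ and $T_j(x,\uu)\subseteq\X_f$. A state $x$ is \emph{feasible} if $\Adm_N(x)\ne\emptyset$.
\end{definition}

For $j=N$, this is \cite[Def.~3.2]{source}. For $j=0$, the empty sequence is admissible exactly if $x\in\X_f$.

The cost of states $y=(y_0,\dots,y_j)$ and inputs $\uu\in\U^j$ is
\[
  F(y,\uu):=\sum_{\kappa=0}^{j-1}\ell(y_\kappa,u_\kappa)+V_f(y_j).
\]
We distinguish the \emph{predicted cost} $\bar J(x,\uu):=F(\bar x_\uu(\cdot;x),\uu)$ from the \emph{plant cost} $J(x,\uu):=F(x_\uu(\cdot;x),\uu)$. The controller knows only the former.

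\begin{algorithm}[MPC]\label{alg:mpc}
For $k=0,1,2,\dots$:
\begin{enumerate}
  \item Measure $x(k)$.
  \item Choose any minimizer $\uu^\star$ of $\bar J(x(k),\cdot)$ on $\Adm_N(x(k))$.
  \item Apply $u_0^\star$, so that $x(k+1)=f(x(k),u_0^\star)$.
\end{enumerate}
\end{algorithm}

At a feasible state a minimizer exists, because $\Adm_N(x)$ is compact and $\bar J(x,\cdot)$ is continuous. The closed loop is \emph{recursively feasible} if feasibility of $x(k)$ implies that of $x(k+1)$. Next we state \cite[Def.~3.4]{source} on the set $\X$, including the initial feasibility assumed in \cite[Sec.~IV-A]{source}.

\begin{definition}[Practical asymptotic stability]\label{def:pas}
For a given class of surrogates, the origin is practically asymptotically stable (PAS) if some $\beta\in\mathcal{KL}$ has the following property. For every $r>0$ there is $\varepsilon_0>0$ such that, whenever the surrogate satisfies~\eqref{eq:error} with $\varepsilon\in(0,\varepsilon_0]$ and $x(0)$ is feasible, the closed loop stays in $\X$ and
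\[
  \|x(k)\|\le\max\{\beta(\|x(0)\|,k),\,r\}\qquad\forall\,k\in\mathbb{N}_0.
\]
\end{definition}

\section{Closed-loop analysis and choice of the tightening constant}
\label{sec:analysis}

Of the terminal conditions in \cite[Ass.~4.1]{source}, we only need the decrease.

\begin{assumption}[Terminal conditions]\label{ass:terminal}
There is a map $\mu:\X_f\to\U$ such that, for all $x\in\X_f$,
\begin{equation}\label{eq:terminal}
  V_f(f(x,\mu(x)))+\ell(x,\mu(x))\le V_f(x).
\end{equation}
\end{assumption}

We first work under the condition
\begin{equation}\label{eq:gain}
  \|A_u\|\le L\qquad\forall\,u\in\U,
\end{equation}
which can be checked on the learned matrices. It is the lifted counterpart of the Lipschitz condition in~\cite{limon,schimperna}. Subsection~\ref{sec:constant} derives it from the hypotheses of~\cite{source}.

\subsection{Recursive feasibility and practical stability}

\begin{theorem}\label{thm:main}
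Let Assumption~\ref{ass:terminal} hold and fix $L>0$. There are $\bar\varepsilon,C>0$ and $\gamma>1$ such that the following holds for all $\varepsilon\in(0,\bar\varepsilon]$ and all surrogates satisfying~\eqref{eq:error} and~\eqref{eq:gain}. Every state in $\X_f$ is feasible, Algorithm~\ref{alg:mpc} is recursively feasible, and
\begin{equation}\label{eq:estimate}
  \|x(k)\|_Q^2\le\gamma\,(1-1/\gamma)^k\,\|x(0)\|_Q^2+C\varepsilon
\end{equation}
for every feasible $x(0)$ and all $k\in\mathbb{N}_0$. In particular, the origin is PAS for the surrogates satisfying~\eqref{eq:gain}.
\end{theorem}

\begin{proof}
We first fix constants, none of which depends on $\varepsilon$ or the surrogate. Since $\widehat\Phi$ is Lipschitz on $\X$ and $\widehat\Phi(0)=0$, there is $\theta\in(0,1)$ with $\theta V_f(x)\le\|x\|_Q^2$ on $\X$. The compact set $S:=\{V_f\le(1-\theta)c\}$ lies in the open set $\{V_f<c\}$. So there is $\bar\varepsilon>0$ such that every ball of radius at most $\bar c(N)\bar\varepsilon$ that meets $S$ lies in $\X_f$. On $\X^{N+1}\times\U^N$, the cost $F$ has an upper bound $\bar F\ge c$, and a Lipschitz constant $\Lambda>0$ in $y$ for the norm $\max_\kappa\|y_\kappa\|$. Put $\gamma:=\bar F/(\theta c)>1$.

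\emph{Step 1: The balls are nested.}
Let $x\in\X$, let $\uu$ be any sequence in $\U$, and write $x^+=f(x,u_0)$ and $\uu'=(u_1,u_2,\dots)$. Then
\[
  \bar x_{\uu'}(\kappa;x^+)-\bar x_\uu(\kappa+1;x)
  =\Pi K_{u_\kappa}\cdots K_{u_1}\xi(x,u_0).
\]
The first entry of $\xi$ is zero, and $K_u$ acts on such vectors as $A_u$. By~\eqref{eq:error} and~\eqref{eq:gain}, the two centers are therefore at most $L^\kappa\varepsilon$ apart, which is the difference of the radii. Hence
\begin{equation}\label{eq:nested}
  T_\kappa(x^+,\uu')\subseteq T_{\kappa+1}(x,\uu).
\end{equation}
If the plant states before time $\kappa$ lie in $\X$, we can apply~\eqref{eq:nested} at each of them. The innermost ball is the point $x_\uu(\kappa;x)$, so
\begin{equation}\label{eq:inside}
  x_\uu(\kappa;x)\in T_\kappa(x,\uu).
\end{equation}
For $\uu\in\Adm_j(x)$ these balls lie in $\X$, so induction gives~\eqref{eq:inside} for all $\kappa\in[0:j]$.

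\emph{Step 2: Two operations preserve admissibility.}
Let $\uu\in\Adm_j(x)$.

\emph{Delete} ($j\ge1$). By~\eqref{eq:nested}, $\uu'\in\Adm_{j-1}(x^+)$. By definition, $J(x^+,\uu')=J(x,\uu)-\ell(x,u_0)$.

\emph{Append} ($j<N$). By~\eqref{eq:inside}, the plant state $z:=x_\uu(j;x)$ lies in $\X_f$. Append $\mu(z)$ to $\uu$. By~\eqref{eq:terminal}, $J$ does not increase, and the new endpoint $f(z,\mu(z))$ lies in $S$. By~\eqref{eq:inside}, the new ball $T_{j+1}$ contains this endpoint, so it lies in $\X_f$. The earlier balls are unchanged. Thus the longer sequence belongs to $\Adm_{j+1}(x)$.

Deleting and then appending turns $\uu^\star$ into an element of $\Adm_N(f(x,u_0^\star))$. This proves recursive feasibility.

\emph{Step 3: The Lyapunov function.}
For feasible $x$, define
\[
  W(x):=\inf\{J(x,\uu)\mid\uu\in\Adm_N(x)\}.
\]
If $x\in\X_f$, appending $N$ times to the empty sequence shows that $x$ is feasible and $W(x)\le V_f(x)$. Any other feasible $x$ has $V_f(x)>c$, so $W(x)\le\bar F\le(\bar F/c)V_f(x)$. In both cases,
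\begin{equation}\label{eq:bounds}
  \|x\|_Q^2\le W(x)\le\gamma\|x\|_Q^2.
\end{equation}

\emph{Step 4: Decay.}
By~\eqref{eq:inside}, $|J-\bar J|\le\delta:=\Lambda\bar c(N)\varepsilon$ on $\Adm_N(x)$. As $\uu^\star$ minimizes $\bar J$ on this set, $J(x,\uu^\star)\le W(x)+2\delta$. Step~2 and~\eqref{eq:bounds} now give
\begin{align}
  W(f(x,u_0^\star))&\le J(x,\uu^\star)-\|x\|_Q^2\label{eq:shift}\\
  &\le(1-1/\gamma)\,W(x)+2\delta.\nonumber
\end{align}
Hence $W(x(k))\le(1-1/\gamma)^kW(x(0))+2\gamma\delta$, and~\eqref{eq:bounds} yields~\eqref{eq:estimate} with $C:=2\gamma\Lambda\bar c(N)$.

Finally, let $\lambda$ be the least eigenvalue of $Q$. The sum in~\eqref{eq:estimate} is at most twice its larger term, so Definition~\ref{def:pas} holds with
\[
  \beta(t,k)=\sqrt{2\gamma\|Q\|/\lambda}\;(1-1/\gamma)^{k/2}\,t
\]
and $\varepsilon_0=\min\{\bar\varepsilon,\lambda r^2/(2C)\}$.
\end{proof}

The controller cannot compute $W$ or $\mu(z)$, since both depend on the unknown plant. It does not have to: $W$ is only a certificate, and the appended sequence only has to exist.

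It is asked in~\cite[Sec.~IV-A]{source} whether a proportional error bound makes this controller asymptotically stabilizing. For the scheme of~\cite{schimperna} this is known. For Algorithm~\ref{alg:mpc}, a change to Step~4 suffices.

\begin{remark}[Proportional errors]\label{rem:proportional}
In Theorem~\ref{thm:main}, suppose in addition that $\|\xi(x,u)\|\le\eta\sqrt{\ell(x,u)}$ on $\X\times\U$. For $\uu\in\Adm_N(x)$, each residual along the plant trajectory then has norm at most $\eta\sqrt{J(x,\uu)}$. Only these residuals enter~\eqref{eq:inside}, so the prediction errors are at most $\bar c(N)\eta\sqrt{J(x,\uu)}$. The function $\sqrt F$ is the Euclidean norm of a Lipschitz map, so it has a Lipschitz constant $\Lambda'$ in $y$. With $\tau:=\Lambda'\bar c(N)\eta$, we get
\[
  \big|\sqrt{\bar J}-\sqrt J\big|\le\tau\sqrt J\quad\text{on }\Adm_N(x).
\]
For $\tau<1$, optimality gives $J(x,\uu^\star)\le qW(x)$ with $q:=(1+\tau)^2/(1-\tau)^2$. By~\eqref{eq:shift} and~\eqref{eq:bounds}, $W(x(k+1))\le(q-1/\gamma)W(x(k))$. If $\eta$ is so small that $q<1+1/\gamma$, the origin is thus exponentially stable on the feasible set.
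\end{remark}

\subsection{The tightening constant for an invariant dictionary}
\label{sec:constant}

In place of~\eqref{eq:gain}, the original theorem assumes that the span of the dictionary is invariant under the flow of each constant input \cite[Ass.~2.1]{source}. Then there are unique matrices $\mathcal{K}_u$ with
\begin{equation}\label{eq:invariance}
  \Phi(f(x,u))=\mathcal{K}_u\Phi(x).
\end{equation}
They have the block form~\eqref{eq:surrogate}, and the lower left block of $\mathcal{K}_0$ vanishes because $f(0,0)=0$. Let $\mathcal{A}_u$ be the lower right block, and set
\[
  L_{\mathcal{A}}:=\max_{u\in\U}\|\mathcal{A}_u\|
  \ \le\ L_{\mathcal{K}}:=\max_{u\in\U}\|\mathcal{K}_u\|.
\]
The tightening in~\cite{source} uses $L=L_{\mathcal{K}}$, so part~(b) below is \cite[Thm.~4.2]{source}.

\begin{corollary}\label{cor:source}
Let Assumption~\ref{ass:terminal} and~\eqref{eq:invariance} hold. In each of the following cases, Algorithm~\ref{alg:mpc} is recursively feasible whenever~\eqref{eq:error} holds with $\varepsilon$ small enough, and the origin is PAS:
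\begin{enumerate}
  \item[(a)] for all surrogates, with any fixed $L>L_{\mathcal{A}}$;
  \item[(b)] for SafEDMD surrogates, with $L=L_{\mathcal{K}}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that~\eqref{eq:error} implies~\eqref{eq:gain} for all $\varepsilon$ below a fixed threshold.

(a) By linear independence, $E\mapsto\max_{x\in\X}\|E\Phi(x)\|$ is a norm on matrices. Equivalence of norms turns~\eqref{eq:error} into $\|K_u-\mathcal{K}_u\|\le C_\Phi\varepsilon$, where $C_\Phi$ depends only on $\Phi$ and $\X$. So $\|A_u\|\le L_{\mathcal{A}}+C_\Phi\varepsilon\le L$ for small $\varepsilon$.

(b) By~\eqref{eq:invariance}, the matrices $\mathcal{K}_0$ and $\mathcal{K}_{e_i}$ fit the data exactly, so they are the least-squares solutions. Hence $\varepsilon_*:=\max_{\X\times\U}\|\xi\|$ does not depend on the data. If $\varepsilon_*=0$, then $K_u=\mathcal{K}_u$ on $\U$, which gives~\eqref{eq:gain}. If $\varepsilon_*>0$, no $\varepsilon<\varepsilon_*$ satisfies~\eqref{eq:error}.
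\end{proof}

We have read the Koopman norm of~\cite{source} as the matrix norm that matches~\eqref{eq:error}. Part~(b) does not depend on this reading, since~\eqref{eq:nested} holds for every $L$ when $\xi=0$.

The proof of~(b) exposes a degeneracy of the original formulation. With an invariant dictionary, noise-free data, and a fixed map $f$, the least-squares surrogate is either exact or has an error that more data cannot reduce. Theorem~\ref{thm:main} and part~(a) make no use of this. They apply to inexact surrogates of any origin, and (a) includes $L=L_{\mathcal{K}}$ unless $L_{\mathcal{K}}=L_{\mathcal{A}}$. They hold for each sampling period, with constants that depend on it.

\section{Example}
\label{sec:example}

This section is not needed for the proofs above. It shows that, for arbitrary surrogates, recursive feasibility can fail in the remaining case $L=L_{\mathcal{K}}=L_{\mathcal{A}}$. It also shows that initial feasibility must be assumed. Let
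\[
  f(x,u)=Ax,\qquad A=\frac1{10}\begin{bmatrix}6&8\\-4&3\end{bmatrix}.
\]
The eigenvalues of $A$ are not real, so $A$ has a real logarithm and $f$ is a sampled linear system. Take $\Phi(x)=(1,x)$, $\X=[-1,1]\times[-2,2]$, $\U=[-1,1]$, and $N=3$. The dictionary is invariant. Since $AA^\top=\operatorname{diag}(1,1/4)$, we have $L_{\mathcal{K}}=L_{\mathcal{A}}=1$, and $L=1$ gives $\bar c(\kappa)=\kappa$. Choose
\[
  V_f(x)=4x_1^2+3x_1x_2+8x_2^2,\qquad \|x\|_Q^2=\tfrac12V_f(x),
\]
$R=1$, and $c=3$. Then $V_f(x)\ge3\|x\|^2$ gives $\X_f\subseteq\X$, and $V_f(Ax)=\frac12V_f(x)$ gives Assumption~\ref{ass:terminal} with $\mu=0$.

The state $(1,2)$ leaves $\X$ in one step for every input. So no controller achieves the conclusion from all of $\X$.

Now let $w=(3/5,4/5)^\top$ and consider the surrogate
\[
  K_u=\operatorname{diag}(1,\tilde A),\qquad
  \tilde A:=A+\varepsilon\,w\begin{bmatrix}1&0\end{bmatrix}.
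\]
Its residual has norm $\varepsilon|x_1|$, so~\eqref{eq:error} holds. The point $p=(-1,13/9)$ satisfies
\[
  Ap=(\tfrac59,\tfrac56),\qquad A^2p=(1,\tfrac1{36}),\qquad V_f(A^3p)<3.
\]
Since $(A^2)_{12}=18/25\ne0$, for small $\varepsilon$ there is a state $x=(-1,t_\varepsilon)$ with $(\tilde A^2x)_1=1-2\varepsilon$, and $t_\varepsilon\to13/9$ as $\varepsilon\to0$. This state is feasible for small $\varepsilon$: the ball $T_1$ lies in the interior of $\X$, the ball $T_2$ touches the boundary of $\X$ from inside, and $T_3\subseteq\X_f$. Its successor is $x^+=\tilde Ax+\varepsilon w$, and
\[
  (\tilde Ax^+)_1=1-2\varepsilon+\varepsilon\big(1+\tfrac9{25}\varepsilon\big)>1-\varepsilon.
\]
Thus $T_1(x^+,\uu)\not\subseteq\X$ for every $\uu$, and recursive feasibility fails for all small $\varepsilon$. The matrix $\tilde A$ is not the least-squares solution, so this is consistent with Corollary~\ref{cor:source}(b).

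\section{Conclusions and outlook}
\label{sec:conclusions}

Measuring cost along the plant reduces the theorem of~\cite{source} to the nominal MPC argument and the inclusion~\eqref{eq:nested}. For small $\varepsilon$ and under~\eqref{eq:gain}, the proof gives the estimate~\eqref{eq:estimate} on the whole feasible set, without an invariant dictionary or a continuous terminal controller. If the error is also proportional with a small constant, it gives exponential stability. Our constants depend on the horizon and the sampling period. It would be of interest to know whether less conservative nested tubes reduce this dependence.

\end{document}
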